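# Monotonicity in $d+1$ Orders Identifies Probabilities of Causation for Vector Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Probabilities of causation* (PoC) for a binary outcome are identified under monotonicity. For continuous and vector outcomes, identifying the joint distribution of potential outcomes usually requires rank preservation or invertibility, which make one potential outcome a function of another. We show that monotonicity can replace these assumptions when it holds in several orders. Let the outcome have dimension $d\ge2$, let the treatment be continuous with dimension at least $d$, and assume monotonicity for $d+1$ scores, such as the coordinates and their total. Under smoothness, rank and boundary conditions, the joint distribution of all potential outcomes is identified. The latent variables may have any dimension, and counterfactuals may remain random given the evidence. The statement is false for $d$ scores. For $d\ge3$, we also prove that, outside one degenerate case, monotonicity for all linear scores is equivalent to a linear-fractional structural model. A single continuous dose identifies this model without differentiability or tail conditions.

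## 1 Introduction

*Probabilities of causation* (PoC) measure how likely it is that a treatment was necessary or sufficient for an outcome (Pearl, 1999). They depend on the joint distribution of potential outcomes, whereas experiments reveal only the marginals. For a binary outcome, monotonicity closes this gap (Tian and Pearl, 2000).

Kawakami, Kuroki and Tian (2024) carried PoC over to continuous and vector variables, including PoC with evidence and with multi-hypothetical terms. They fix one total order on the outcomes and consider two assumptions. The first applies binary monotonicity at every threshold. The second requires the structural function to be monotone in the latent variable, which is a form of rank preservation. They state that the two are equivalent under a support condition. However, the first is strictly weaker and does not identify PoC with multi-hypothetical terms (Section 3.3).

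Later work points the same way. Monotone treatment response does not identify the joint distribution beyond binary outcomes (Koch and Imai, 2026; Chaoge et al., 2026). For ordinal outcomes, identification is restored by limiting effects to one level (Zhang et al., 2025; Hashimoto et al., 2026). For vector outcomes, it is restored by postulating a bijective mechanism, such as a triangular or optimal transport map (Nasr-Esfahany et al., 2023; De Sousa Ribeiro et al., 2025; De Lara and Ganassali, 2025). Subjects with the same observed outcome then have the same counterfactuals.

In this paper, we show that threshold monotonicity does identify the joint distribution for vector outcomes, provided it holds in enough orders. Several orders arise naturally. An analyst who applies the Tian–Pearl formula to a mathematics grade, a language grade and their total, at arbitrary pass marks, assumes monotonicity in three orders. Our main theorem says that $d+1$ orders suffice for a $d$-dimensional outcome, and we show that $d$ orders do not. The orders may be nonlinear.

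We then characterize monotonicity for all linear scores by an explicit structural equation. This is an analogue for vector outcomes of Vytlacil's (2002) equivalence between monotonicity and a latent index model. It also gives identification from a scalar treatment.

Several ingredients have precedents.

- Mogstad et al. (2021) showed that monotonicity with several instruments forces common marginal rates of substitution. Lemma A.1 adapts this idea.
- Rigidity of three families of curves underlies Pexider's equation and web geometry (Blaschke and Bol, 1938).
- The first step of our moment recursion is the continuity equation used by Kasy (2022). It identifies conditional mean effects for scalar outcomes (Hoderlein and Mammen, 2007), but not by itself for vectors.
- The geometry in Section 4 follows the classification of nets with planar quadrilaterals (Degen, 1994; Bobenko et al., 2020, Theorem 2.4).
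- Uniqueness by analytic continuation is standard for random coefficients (see Gaillac and Gautier, 2021).

Finally, we derive formulas for the variants of PoC and give a numerical example. Proofs are in the appendix.

## 2 Background and Notation

Gradients are row vectors, superscripts denote coordinates, and "smooth" means infinitely differentiable.

**Structural causal models.** Let $Y:=f_Y(X,U)$, with treatment $X\in\Omega_X\subseteq\mathbb R^m$, outcome $Y\in\mathbb R^d$, and an arbitrary latent variable $U$. The potential outcome is $Y_x=f_Y(x,U)$, and $x\mapsto Y_x$ is the subject's *trajectory*.

A *model* is the joint distribution of $(Y_x)_{x\in\Omega_X}$. Its *marginals* are the distributions $\mu_x$ of the $Y_x$. The model is *identified* under given assumptions if no other model satisfying them has the same marginals. All results can be applied within strata of covariates, which we suppress.

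**Orders.** A *score* is a function $\phi:\mathbb R^d\to\mathbb R$, and it orders outcomes by their values.

**Definition 2.1 (Monotonicity).** A model is *monotone for $\phi$* if, for all $x,x'\in\Omega_X$ and $t\in\mathbb R$,
$$\mathbb P\big(\phi(Y_x)<t\le\phi(Y_{x'})\big)=0\quad\text{or}\quad\mathbb P\big(\phi(Y_{x'})<t\le\phi(Y_x)\big)=0 .$$

This is Assumption 3.3 of Kawakami et al. (2024), applied to $\phi(Y)$. It says that the events $\{\phi(Y_x)\ge t\}$ and $\{\phi(Y_{x'})\ge t\}$ are nested up to null sets. The direction may depend on $x$, $x'$ and $t$.

**Definition 2.2 (PoC; Kawakami et al., 2024).** For a score $\phi$, treatments $\bar x=(x_0,\dots,x_P)$ and thresholds $\bar t=(t_1,\dots,t_P)$, the *probability of necessity and sufficiency with multi-hypothetical terms* is
$$\mathrm{PNS}(\bar t;\bar x)=\mathbb P\big(\phi(Y_{x_{p-1}})<t_p\le\phi(Y_{x_p})\text{ for }p=1,\dots,P\big).$$
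Its version *with evidence*, $\mathrm{PNS}(\bar t;\bar x,y',x')$, is the probability of the same event given $Y=y'$ and $X=x'$.

## 3 Monotonicity in Finitely Many Orders

In this section, $\Omega_X$ is open and connected, $d\ge2$, and $\phi_1,\dots,\phi_q$ are smooth scores.

### 3.1 Identification Assumptions

Only the first assumption concerns more than one potential outcome of the same subject.

**Assumption 3.1 (Monotonicity in $q$ orders).** The model is monotone for each of $\phi_1,\dots,\phi_q$, and the trajectories are almost surely twice continuously differentiable.

The remaining assumptions concern the marginals.

**Assumption 3.2 (Smooth indices).** There are smooth functions $h_j:\Omega_X\times\mathbb R\to\mathbb R$, $j=1,\dots,q$, such that
$$h_j(x,t)<h_j(x',t)\ \Longrightarrow\ \mu_x\{\phi_j\ge t\}\le\mu_{x'}\{\phi_j\ge t\}.$$

The index $h_j$ ranks treatments by their probability of reaching the threshold. Using an index allows that probability to be flat, as it is at the edge of the support.

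Let $D$ be the closure in $\Omega_X\times\mathbb R^d$ of $\{(x,y):y\in\operatorname{supp}\mu_x\}$. Define
$$n_j(x,y)=\nabla_xh_j(x,t)\big|_{t=\phi_j(y)},$$
$$\mathcal L(x,y)=\{J\in\mathbb R^{d\times m}:\nabla\phi_j(y)J\text{ is a multiple of }n_j(x,y)\text{ for every }j\}.$$

**Assumption 3.3 (Rank condition).** At each point of $D$, all $n_j$ are nonzero, $n_1$ and $n_2$ are linearly independent, and every nonzero $J\in\mathcal L$ has $\nabla\phi_1J\ne0$ and $\nabla\phi_2J\ne0$.

The next result shows that $d+1$ scores in general position satisfy this condition. With more scores, two treatment variables are enough for any $d$.

**Proposition 3.1.** Assumption 3.3 holds if either of the following is true throughout $D$.

**(A).** $q=d+1$, any $d$ of the $\nabla\phi_j$ are linearly independent, and any $d$ of the $n_j$ are linearly independent.

**(B).** The scores are $\phi_1,\dots,\phi_d$, with linearly independent gradients, and $\phi_1+\phi_j$ for $2\le j\le d$. For each such $j$, the vectors $n$ belonging to $\phi_1$, $\phi_j$ and $\phi_1+\phi_j$ are pairwise linearly independent.

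**Assumption 3.4 (Lower boundary).** For every compact $B\subset\Omega_X$ and every $\tau\in\mathbb R$, the set $\{(x,y)\in D:x\in B,\ \phi_1(y)\le\tau\}$ is compact.

This holds for bounded outcomes. It also holds for nonnegative outcomes with arbitrarily heavy tails when $\phi_1$ is their total.

### 3.2 Identification Theorem

We first show that monotonicity reduces arbitrary heterogeneity to $d+1$ numbers: the outcome at one treatment and a scalar *susceptibility*.

**Theorem 3.1 (Structure of trajectories).** Under Assumptions 3.2 and 3.3, there are smooth functions $v_i$, with values in $\mathbb R^d$, and $\alpha_i,\beta_i$, with values in $\mathbb R$, on $\Omega_X\times\mathbb R^d$ with the following property. In every model with these marginals that satisfies Assumption 3.1, there is a process $S_x\ge0$ such that, almost surely, for all $x$ and $i=1,\dots,m$,
$$\frac{\partial Y_x}{\partial x^i}=S_x\,v_i(x,Y_x),\qquad\frac{\partial S_x}{\partial x^i}=S_x\,\alpha_i(x,Y_x)+S_x^2\,\beta_i(x,Y_x).\tag{1}$$
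Consequently $Y_x=G(x;x',Y_{x'},S_{x'})$, where $G$ is the same function for all these models.

The susceptibility is not observed, but its distribution can be recovered. Put
$$Z=\{(x,y)\in D:\mathcal L(x,y)\ne\{0\}\},\qquad M_k(x,A)=\mathbb E\big[S_x^k\,\mathbb I(Y_x\in A)\big],$$
so that $M_0(x,\cdot)=\mu_x$.

**Theorem 3.2 (Identification of the joint distribution).** Under Assumptions 3.1–3.4, the joint distribution of all potential outcomes is identified.

More precisely, for each $k\ge0$, $M_{k+1}(x,\cdot)$ is the only locally finite measure concentrated on $\{y:(x,y)\in Z\}$ such that
$$\int(\nabla\psi\,v_i+k\beta_i\psi)\,dM_{k+1}=\frac{\partial}{\partial x^i}\int\psi\,dM_k-k\int\alpha_i\psi\,dM_k\tag{2}$$
for all $i$ and all $\psi\in C_c^\infty(\mathbb R^d)$. These measures determine the distribution of $(Y_x,S_x)$.

**Example 3.1.** Let $x\in(0,\infty)^d$ be the hours spent on $d$ courses, and let $Y_x$ be the nonnegative grades. Suppose each grade increases stochastically with the hours spent on that course, whatever the other hours are. Suppose likewise that the total grade increases stochastically with the total hours.

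Take $\phi_1$ to be the total and the other scores to be the coordinates. Assumptions 3.2–3.4 hold with $h_j(x,t)=\phi_j(x)$. The $v_i$ are the standard basis vectors, and $\alpha_i=\beta_i=0$. Assumption 3.1 is therefore equivalent to
$$Y_x=V+Sx,\qquad S\ge0,$$
and the distribution of $(V,S)$ is identified. For these indices, Lemma A.5 gives identification even without Assumption 3.4, so Gaussian outcomes are also covered.

### 3.3 Necessity of $d+1$ Orders

**Proposition 3.2.** Let $d\ge1$, and let $\mu_x$ be the distribution of $a(x)+U$, where $a$ is smooth and $U$ has a density bounded away from zero on some ball. Let $\phi_1,\dots,\phi_d$ be linearly independent linear scores with $\phi_1\circ a$ nonconstant. There are two models with marginals $\mu_x$ and smooth trajectories that are monotone for all $d$ scores and give different values to some $\mathrm{PNS}(t_1,t_2;x_0,x_1,x_2)$.

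If $\phi_j\circ a$ is constant for every $j\ge2$, both models are monotone for all linear scores.

For instance, take $a(x)=x$ and $U$ uniform on $(0,1)^d$ in Example 3.1. The $d+1$ scores identify the model, and deleting any one of them destroys identification.

**Remark.** With $d=1$ and Gaussian $U$, both models satisfy the threshold monotonicity and common support assumptions of Kawakami et al. (2024). Monotonicity in the latent variable would make all events $\{Y_x<t\}$ nested, so the marginals would determine PNS. One direction of the equivalence in their Theorems 3.1 and 4.1 therefore fails, and their Theorem 5.2 does not hold under threshold monotonicity alone. Their formulas for the three basic PoC are unaffected.

## 4 Monotonicity in All Linear Orders

Sometimes the score is chosen after seeing the data, as when it is optimized for climate attribution (Hannart and Naveau, 2018). Monotonicity is then needed for a whole family of scores. We treat all linear scores, with an arbitrary treatment set and no differentiability.

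### 4.1 Identification Assumption

Write $\hat y=(y,1)\in\mathbb R^{d+1}$. Call a nonzero $c\in\mathbb R^{d+1}$ a *center* of the pair $(x,x')$ if
$$\mu_x\{\ell\cdot\hat y\ge0\}=\mu_{x'}\{\ell\cdot\hat y\ge0\}\quad\text{for all }\ell\perp c .$$
Geometrically, the two marginals agree on every half-space whose boundary passes through a certain point, possibly at infinity.

**Assumption 4.1 (Nondegeneracy).** $d\ge3$, each $\mu_x$ has a density, and no vector is a center of every pair of treatments.

The last condition excludes an essentially scalar case, such as a treatment that changes only one coordinate. By Proposition 3.2, identification can fail in that case.

### 4.2 Equivalence and Identification Theorems

**Theorem 4.1 (Structural equivalence).** Let Assumption 4.1 hold. Fix $x_*\in\Omega_X$ and put $V=Y_{x_*}$. The model is monotone for all linear scores if and only if there are a random variable $S\ge0$ and a function $e=(a,b):\Omega_X\to\mathbb R^d\times\mathbb R$, with $e(x_*)=0$, such that for each $x$, almost surely,
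$$Y_x=\frac{V+S\,a(x)}{1+S\,b(x)},\qquad1+S\,b(x)>0.\tag{3}$$
The marginals determine $e$ up to a positive constant factor.

The dependence between $V$ and $S$ is unrestricted. The additive noise model is the case $S=1$, $b=0$.

**Theorem 4.2 (Identification from a continuous treatment).** Suppose Assumption 4.1 holds, $\Omega_X$ is connected, and $x\mapsto\mu_x$ is weakly continuous. Under monotonicity for all linear scores, the joint distribution of all potential outcomes is identified.

Here $\Omega_X$ may be a short interval of doses. For additive noise marginals, three treatment arms already suffice.

**Corollary 4.1.** Let $d\ge3$, and let $\mu_x$ be the distribution of $a(x)+U$, where $U$ has a density and finite second moments. Suppose $a$ takes three values that are not collinear. A model with these marginals is monotone for all linear scores if and only if $Y_x-Y_{x'}=a(x)-a(x')$ almost surely for each $x,x'$.

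## 5 Variants of Probabilities of Causation

We now pass from the marginals to the observed distribution of $(X,Y)$.

**Assumption 5.1 (Exogeneity).** Each $Y_x$ is independent of $X$, trajectories are continuous, and $X$ has full support in $\Omega_X$.

Under Theorem 3.2, let $G$ be as in Theorem 3.1, and let $\nu(\cdot\mid x',y')$ be the distribution of $S_{x'}$ given $Y_{x'}=y'$. Under Theorem 4.2, take $x_*=x'$, let $G(x;x',y',s)=(y'+sa(x))/(1+sb(x))$, and let $\nu(\cdot\mid x',y')$ be the distribution of $S$ given $V=y'$.

**Theorem 5.1 (Identification of PNS with multi-hypothetical terms and evidence).** Let Assumption 5.1 and the assumptions of Theorem 3.2 or 4.2 hold. Then the entire trajectory is independent of $X$, and its distribution is determined by that of $(X,Y)$. For every Borel score $\phi$, almost every $x'$ and $\mu_{x'}$-almost every $y'$,
$$\mathrm{PNS}(\bar t;\bar x,y',x')=\int\prod_{p=1}^P\mathbb I\Big(\phi\big(G(x_{p-1};x',y',s)\big)<t_p\le\phi\big(G(x_p;x',y',s)\big)\Big)\,\nu(ds\mid x',y').\tag{4}$$

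The model need not be monotone for the score $\phi$ used in the query.

**Example 5.1.** In Example 3.1, let $d=2$ and let $V$ be uniform on $[0,10]^2$. Let $S$ be independent of $V$ and equal to $0$ or $2$ with equal probabilities. A student studied $x'=(1,1)$ hours and obtained $y'=(5,5)$. Would $x_1=(3,1)$ hours have given at least $8$ in the first course?

Both values of $S$ remain equally likely given the evidence, and they lead to grades $5$ and $9$. Formula (4) gives $1/2$. By Theorem 3.2, this is the only answer compatible with the marginals and Assumption 3.1. Rank preservation in the first grade gives $0$ instead, because the student's rank is $0.4$ and the pass mark under $x_1$ has rank $0.5$.

## 6 Conclusion

Under the stated conditions, monotonicity in $d+1$ orders identifies all counterfactual probabilities for a $d$-dimensional outcome, and this number of orders cannot be reduced. Monotonicity in all linear orders has the structural form (3).

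These assumptions are strong and can be refuted by data. For example, (2) with $k=0$ imposes $m$ differential equations on one nonnegative measure. Testing, estimation, and sensitivity to approximate monotonicity are not treated here. We also do not know whether Assumption 3.4 can be removed for general indices.

## References

- W. Blaschke and G. Bol (1938). *Geometrie der Gewebe*. Springer.
- A. I. Bobenko, H. Pottmann and T. Rörig (2020). Multi-nets. Classification of discrete and smooth surfaces with characteristic properties on arbitrary parameter rectangles. *Discrete & Computational Geometry*, 63.
- J. Chaoge, K. Han, F. Liu and P. Wu (2026). Probabilities of causation for continuous outcomes: Bounds and identification. arXiv:2605.01883.
- W. Degen (1994). Nets with plane silhouettes. In *The Mathematics of Surfaces V*.
- L. De Lara and L. Ganassali (2025). What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027.
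- F. De Sousa Ribeiro, A. Santhirasekaram and B. Glocker (2025). Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294.
- C. Gaillac and E. Gautier (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.
- A. Hannart and P. Naveau (2018). Probabilities of causation of climate changes. *Journal of Climate*, 31.
- N. Hashimoto, Y. Kawakami and J. Tian (2026). Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. *AISTATS*.
- S. Hoderlein and E. Mammen (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica*, 75.
- M. Kasy (2022). Who wins, who loses? Identification of conditional causal effects, and the welfare impact of changing wages. *Journal of Econometrics*, 226.
- Y. Kawakami, M. Kuroki and J. Tian (2024). Probabilities of causation for continuous and vector variables. *UAI*. arXiv:2405.20487.
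- B. Koch and K. Imai (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.
- M. Mogstad, A. Torgovitsky and C. R. Walters (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review*, 111.
- A. Nasr-Esfahany, M. Alizadeh and D. Shah (2023). Counterfactual identifiability of bijective causal models. *ICML*.
- J. Pearl (1999). Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese*, 121.
- J. Tian and J. Pearl (2000). Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28.
- E. Vytlacil (2002). Independence, monotonicity, and latent index models: An equivalence result. *Econometrica*, 70.
- C. Zhang, Z. Geng, W. Li and P. Ding (2025). Identifying and bounding the probability of necessity for causes of effects with ordinal outcomes. *Biometrika*, 112.

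## Appendix A Proofs

### A.1 Proofs in Section 3

**Proof of Proposition 3.1.** The conditions on the $n_j$ are immediate. Let $J\in\mathcal L$ and write $\nabla\phi_jJ=\lambda_jn_j$.

In (A), there is a relation $\sum_j\gamma_j\nabla\phi_j=0$ with every $\gamma_j\ne0$. Hence $\sum_j\gamma_j\lambda_jn_j=0$. If one $\lambda_j$ vanishes, all do, and $J=0$.

In (B), $\lambda_1n_1+\lambda_jn_j$ is a multiple of a vector parallel to neither $n_1$ nor $n_j$. Hence $\lambda_1=0$ if and only if $\lambda_j=0$, for each $2\le j\le d$. If $\lambda_1$ or $\lambda_2$ vanishes, then $J=0$. ∎

**Lemma A.1.** Under Assumptions 3.1–3.3, almost surely, for all $x$ and $j$, we have $(x,Y_x)\in D$, and $\nabla_x[\phi_j(Y_x)]$ is a nonnegative multiple of $n_j(x,Y_x)$.

*Proof.* The first claim holds at all rational $x$ and extends by continuity. Put $g(x)=\phi_j(Y_x)$. Of two nested events, the one with smaller probability is contained in the other up to a null set. Thus
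$$h_j(x,t)<h_j(x',t)\quad\text{and}\quad g(x')<t<g(x)\tag{5}$$
has probability zero for each fixed $(x,x',t)$. Almost surely no rational triple satisfies (5). Since (5) is an open condition, no triple does.

Suppose $n_j(x,Y_x)\xi>0>\nabla g(x)\xi$ for some $\xi\in\mathbb R^m$. For small $\epsilon>0$, the choices $x'=x+\epsilon\xi$ and $t=(g(x)+g(x'))/2$ satisfy (5), a contradiction. Hence $\nabla g(x)$ is nonnegative on the half-space $\{\xi:n_j\xi>0\}$. As $n_j\ne0$, the claim follows. ∎

**Proof of Theorem 3.1.** We use the following fact twice. If a matrix function $T$ is smooth near a relatively closed subset of $\Omega_X\times\mathbb R^d$ and injective on it, then some smooth matrix function on $\Omega_X\times\mathbb R^d$ is a left inverse of $T$ on that subset. To construct it, multiply $(T^\top T)^{-1}T^\top$ by a smooth cutoff.

**(1) The Jacobian.** Let $\Pi_j$ be the orthogonal projection onto $n_j^\perp$. By Assumption 3.3, the linear map
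$$T:J\mapsto\big(\nabla\phi_1J,\ \nabla\phi_2J\Pi_2,\dots,\nabla\phi_qJ\Pi_q\big)$$
is injective on $D$. Apply a smooth left inverse to $(n_1,0,\dots,0)$, and call the result $v=(v_1,\dots,v_m)$. If $J\in\mathcal L$ and $\nabla\phi_1J=sn_1$, then $J=sv$.

In particular, on $Z$ we have $\mathcal L=\mathbb Rv$ and $\nabla\phi_1v=n_1$, while $\nabla\phi_2v$ is a nonzero multiple of $n_2$. Thus $v$ has rank at least two on $Z$. The set $Z$ is relatively closed, as one sees by taking limits of unit-norm elements of $\mathcal L$.

By Lemma A.1, $\partial_xY_x\in\mathcal L(x,Y_x)$. Define $S_x\ge0$ by
$$\nabla_x[\phi_1(Y_x)]=S_x\,n_1(x,Y_x).\tag{6}$$
Then $S_x$ is continuously differentiable, vanishes when $(x,Y_x)\notin Z$, and satisfies the first equation in (1).

**(2) The susceptibility.** Equality of the mixed partial derivatives of $Y_x$ gives, for all $i,l$,
$$(\partial_lS)v_i-(\partial_iS)v_l=S\,(\partial_{x^i}v_l-\partial_{x^l}v_i)+S^2\big((\partial_yv_l)v_i-(\partial_yv_i)v_l\big).\tag{7}$$
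The map $\sigma\mapsto(\sigma_lv_i-\sigma_iv_l)_{i,l}$ is injective on $Z$. Indeed, a kernel element with $\sigma_l\ne0$ would make every column of $v$ a multiple of $v_l$.

Apply a smooth left inverse to the coefficients of $S$ and $S^2$ in (7), and call the results $\alpha$ and $\beta$. The second equation in (1) follows whenever $(x,Y_x)\in Z$. Otherwise $S$ vanishes near $x$, and the equation holds trivially.

**(3) The trajectory.** The functions $v,\alpha,\beta$ were constructed from the scores, indices and marginals only. Fix a smooth path from $x'$ to $x$. Along it, (1) is an ordinary differential equation with smooth coefficients. Its endpoint is a continuous function of the initial value, on the open set where the solution exists. The outcome component of this function is $G$. ∎

The next lemma supplies the moments of $S_x$. The idea is that a small change of treatment would push a very susceptible subject below the lower boundary.

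**Lemma A.2.** Let Assumptions 3.1–3.4 hold. Let $B\subset\Omega_X$ be a closed ball of radius $2r$, let $B'$ be the concentric ball of radius $r$, and let $\tau\in\mathbb R$. There is a constant $K$ such that, almost surely, $S_x\le K$ whenever $x\in B'$ and $\phi_1(Y_x)\le\tau$.

*Proof.* The set $Q=\{(x,y)\in D:x\in B,\ \phi_1(y)\le\tau\}$ is compact, and we may assume it is nonempty. Let $C$ bound $1/|n_1|$, $|\alpha|/|n_1|$ and $|\beta|/|n_1|$ on $Q$. Put
$$L=\tau-\min_Q\phi_1+1,\qquad K=2e^{2CL}\max\{1,CL/r\}.$$

Fix a trajectory satisfying Lemma A.1 and (1), and suppose it violates the claim at $x$. On the open set $\{\xi:S_\xi>0\}$, solve
$$\frac{d\xi}{d\theta}=-\frac{n_1(\xi,Y_\xi)^\top}{S_\xi\,|n_1(\xi,Y_\xi)|^2},\qquad\xi(0)=x.$$
By (6), $\phi_1(Y_\xi)$ decreases at unit rate. While $\xi\in B$ and $S_\xi\ge1$, we therefore have $(\xi,Y_\xi)\in Q$, and (1) gives
$$\Big|\frac{d}{d\theta}\log S_\xi\Big|\le2C,\qquad\Big|\frac{d\xi}{d\theta}\Big|\le\frac C{S_\xi}.$$
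For $\theta\le L$, these bounds imply $S_\xi\ge2\max\{1,CL/r\}$ and $|\xi-x|\le r/2$. The solution thus stays in the compact set $\{\xi\in B:S_\xi\ge1\}$ and exists up to time $L$. At that time $\phi_1(Y_\xi)\le\tau-L<\min_Q\phi_1$, a contradiction. ∎

**Lemma A.3.** Let Assumptions 3.2–3.4 hold, and fix $x$ and $k$. Let $N$ be a difference of locally finite measures concentrated on $\{y:(x,y)\in Z\}$. If $\int(\nabla\psi\,v_i+k\beta_i\psi)\,dN=0$ for all $i$ and all $\psi\in C_c^\infty(\mathbb R^d)$, then $N=0$.

*Proof.* Otherwise, by Assumption 3.4, $\phi_1$ attains its minimum over $\operatorname{supp}N$ at some $y_*$. Put $\xi=n_1(x,y_*)^\top$, $w(y)=v(x,y)\xi$ and $\rho(y)=k\sum_i\beta_i(x,y)\xi^i$. Then
$$\int(\nabla\psi\,w+\rho\psi)\,dN=0\quad\text{for all }\psi\in C_c^\infty(\mathbb R^d),\qquad\nabla\phi_1(y_*)\,w(y_*)=|\xi|^2>0.$$

Choose flow coordinates $(\theta,z)\in(-2\delta,2\delta)\times W$, centered at $y_*$, in which $w=\partial_\theta$. After shrinking $\delta$ and then $W$, we have $\phi_1<\phi_1(y_*)$ wherever $\theta\le-\delta$. That part of the box does not meet $\operatorname{supp}N$.

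Let $\chi$ be smooth with compact support in the box. Solve $\partial_\theta\psi+\rho\psi=\chi$ with $\psi=0$ near $\theta=2\delta$. Multiply $\psi$ by a smooth function of $\theta$ that equals one for $\theta\ge-\delta$ and zero near $-2\delta$. The product has compact support in the box and still solves the equation on $\operatorname{supp}N$. Hence $\int\chi\,dN=0$. So $N$ vanishes near $y_*$, a contradiction. ∎

**Proof of Theorem 3.2.** By Lemma A.2, each $M_k(x,\cdot)$ is locally finite. For $k\ge1$ it is concentrated on $\{y:(x,y)\in Z\}$. By (1),
$$\frac{\partial}{\partial x^i}\big[S_x^k\psi(Y_x)\big]=kS_x^k\alpha_i\psi+S_x^{k+1}(\nabla\psi\,v_i+k\beta_i\psi).$$
The right side vanishes unless $Y_x\in\operatorname{supp}\psi$. By Lemma A.2, it is bounded by a constant, locally uniformly in $x$. We may therefore differentiate under the expectation, which gives (2). Uniqueness of its solution is Lemma A.3.

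By induction on $k$, the marginals determine every $M_k(x,\cdot)$. For nonnegative $\psi\in C_c^\infty(\mathbb R^d)$, consider the finite measure
$$A\mapsto\mathbb E[\psi(Y_x)\,\mathbb I(S_x\in A)].$$
It has compact support by Lemma A.2, so it is determined by its moments $\int\psi\,dM_k$. This identifies the distribution of $(Y_x,S_x)$. Theorem 3.1 then identifies the model. ∎

**Proof of Proposition 3.2.** Use the scores as coordinates. After rescaling and absorbing a translation into $a$, the distribution of $U$ is a mixture giving weight $\epsilon>0$ to the uniform distribution on $(0,1)^d$. The first model is $Y_x=a(x)+U$. The second changes only the first outcome coordinate, and only in this uniform component.

The range of $a^1$ is an interval. Choose $x_0,x_1,x_2$ with $a^1(x_p)=z_p=z_0+p\eta$ and $0<\eta<1/4$, and put $t_p=z_p+1/2$. Choose a smooth $\gamma(z,t)$ with compact support in $\{0<t-z<1\}$ and $|\nabla\gamma|<1$. Require that $\gamma(z_1,t_1)=\gamma_0\in(0,\eta)$ and that $\gamma$ vanish at $(z_0,t_1)$, $(z_1,t_2)$ and $(z_2,t_2)$.

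Draw an independent fair sign $\sigma$. Define $Y_x^1$ as the unique solution $t$ of
$$t-z+\sigma\gamma(z,t)=U^1,\qquad z=a^1(x).$$
This solution is smooth and increasing in $z$. For $0\le t-z\le1$, its conditional distribution function is $t-z+\sigma\gamma(z,t)$, whose average over $\sigma$ is $t-z$. The solution is also independent of $U^2,\dots,U^d$. Hence the marginals are unchanged.

In both models, $Y^j_x$ is an increasing function of $a^j(x)$ for every subject, which gives monotonicity for the $d$ scores. If only $a^1$ varies, the same observation gives monotonicity for every linear score.

In the modified component, the event $Y^1_{x_0}<t_1\le Y^1_{x_1}<t_2\le Y^1_{x_2}$ is
$$\tfrac12+\max\{\sigma\gamma_0,0\}\le U^1<\tfrac12+\eta .$$
Its probability there is $\eta-\gamma_0/2$, compared with $\eta$ originally. The two values of PNS differ by $\epsilon\gamma_0/2$. ∎

### A.2 Proofs in Section 4

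Since $d\ge3$ and each $\mu_x$ has a density, we have:

**(N)** A fixed linear subspace of $\mathbb R^{d+1}$ of dimension at most three contains $\hat Y_x$ with probability zero.

**Lemma A.4.** Assume (N) and monotonicity for all linear scores. If $\mu_x=\mu_{x'}$, then $Y_x=Y_{x'}$ almost surely. Otherwise there are $c\ne0$ and random variables $S\ge0$ and $\Lambda>0$, with $\mathbb P(S>0)>0$, such that
$$\Lambda\hat Y_{x'}=\hat Y_x+Sc\quad\text{almost surely}.\tag{8}$$
The centers of $(x,x')$ are then exactly the nonzero multiples of $c$.

*Proof.* Nested events of equal probability agree almost surely. Applying this to all coordinates and rational thresholds proves the first claim. Now suppose $\mu_x\ne\mu_{x'}$, and let $\Sigma$ be the support of $(Y_x,Y_{x'})$.

**(1) A common vector.** If $(y,y'),(z,z')\in\Sigma$, the segments $[y,z']$ and $[y',z]$ intersect. Otherwise a hyperplane strictly separates them, and subjects cross it in both directions with positive probability. Hence
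$$\theta\hat y+(1-\theta)\hat z'=\theta'\hat y'+(1-\theta')\hat z\quad\text{for some }\theta,\theta'\in[0,1].\tag{9}$$

Associate the plane $\operatorname{span}(\hat y,\hat y')$ with each $(y,y')\in\Sigma$ such that $y\ne y'$. By (9), any two of these planes share a nonzero vector. By (N), they do not all lie in a three-dimensional subspace.

Take two distinct planes, with intersection $\mathbb Rc$ and span $H$. A plane of the family that does not contain $c$ meets these two in distinct lines, so it lies in $H$. If such a plane existed, every plane of the family containing $c$ would meet it outside $\mathbb Rc$ and would also lie in $H$. That is impossible, so all the planes contain $c$.

**(2) Signs.** Discard the pairs in which $\hat y$ or $\hat y'$ is a multiple of $c$, which form a null set by (N). Each remaining pair with $y\ne y'$ satisfies $\lambda\hat y'=\hat y+sc$ for unique nonzero $\lambda,s$.

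Let $(z,z')$ be another such pair, with coefficients $\lambda_*,s_*$ and a different plane. The four vectors span a three-dimensional space. Up to scale, their only linear relation is therefore
$$\frac1s\hat y+\frac{\lambda_*}{s_*}\hat z'=\frac\lambda s\hat y'+\frac1{s_*}\hat z .$$
By (9), its four coefficients have the same sign. Thus $\lambda,\lambda_*>0$ and $ss_*>0$.

By (N), for any two pairs there is a third whose plane differs from both of theirs. So $s$ has a constant sign, which we make positive by replacing $c$ with $-c$ if necessary. Setting $S=0$ and $\Lambda=1$ on $\{Y_x=Y_{x'}\}$ gives (8).

**(3) Uniqueness.** By (8), $c$ is a center. Let $c'$ be any center. By monotonicity, $\{\ell\cdot\hat Y_x\ge0\}$ and $\{\ell\cdot\hat Y_{x'}\ge0\}$ agree almost surely, simultaneously for a countable dense set of $\ell\perp c'$.

It follows that $\hat Y_x,\hat Y_{x'},c'$ are almost surely linearly dependent. Indeed, independence would give a nonempty open set of $\ell\perp c'$ with $\ell\cdot\hat Y_x<0<\ell\cdot\hat Y_{x'}$. So on $\{Y_x\ne Y_{x'}\}$, the plane $\operatorname{span}(\hat Y_x,\hat Y_{x'})$ contains both $c$ and $c'$. By (N), these vectors are proportional. ∎

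**Proof of Theorem 4.1.** If (3) holds, then almost surely
$$\{\ell\cdot\hat Y_x\ge0\}=\{\ell\cdot\hat V+S\,\ell\cdot e(x)\ge0\}.\tag{10}$$
These events increase with $\ell\cdot e(x)$, so the model is monotone for all linear scores.

**(1) Representation.** Conversely, assume monotonicity. For each $x$ with $\mu_x\ne\mu_{x_*}$, Lemma A.4 gives $\Lambda_x\hat Y_x=\hat V+S_xc_x$. We claim that if $c_x$ and $c_{x'}$ are linearly independent, then $S_{x'}$ is a positive constant multiple of $S_x$.

Uniqueness of centers implies $\mu_x\ne\mu_{x'}$. Let $c$ be a center of $(x,x')$. By (N), $\hat V\notin\operatorname{span}(c_x,c_{x'},c)$ almost surely. On the event $(S_x,S_{x'})\ne(0,0)$, the vectors $\hat V+S_xc_x$ and $\hat V+S_{x'}c_{x'}$ are thus independent. By Lemma A.4, $c$ is a linear combination of them. The coefficient of $\hat V$ in this combination must vanish, so
$$c\ \text{ is a nonzero multiple of }\ S_xc_x-S_{x'}c_{x'} .$$
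Hence $(S_x,S_{x'})$ lies almost surely on a fixed line through the origin. Both variables are nonnegative and neither is almost surely zero, which proves the claim.

There are $x_1,x_2$ with $c_{x_1},c_{x_2}$ independent. Otherwise one vector would be a center of all pairs $(x_*,x)$, and hence of all pairs. Put $S=S_{x_1}$. Every $c_x$ is independent of $c_{x_1}$ or of $c_{x_2}$, so $S_x=\kappa_xS$ for a constant $\kappa_x>0$. Set $e(x)=\kappa_xc_x$, and set $e(x)=0$ when $\mu_x=\mu_{x_*}$. Then $\Lambda_x\hat Y_x=\hat V+Se(x)$, which is (3).

**(2) Uniqueness of $e$.** Let $e$ and $\tilde e$ come from two representations with the same marginals. If $\mu_x=\mu_{x_*}$, then $Y_x=V$, and (N) forces $e(x)=\tilde e(x)=0$.

If $\mu_x\ne\mu_{x'}$, then $e(x')-e(x)$ and $\tilde e(x')-\tilde e(x)$ are centers by (10), so they are proportional. Choose $\ell$ for which $\mu_{x'}\{\ell\cdot\hat y\ge0\}-\mu_x\{\ell\cdot\hat y\ge0\}\ne0$. By (10), the inner products of both centers with $\ell$ have the sign of this difference. The factor of proportionality is therefore positive.

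In particular, $\tilde e(x)=r_xe(x)$ with $r_x>0$ whenever $e(x)\ne0$. If $e(x)$ and $e(x')$ are independent, proportionality of the differences gives $r_x=r_{x'}$. Comparison with $x_1$ and $x_2$ shows that $r_x$ is constant. ∎

**Lemma A.5.** Let $W$ be a random vector, $R\ge0$ a random variable, and $a\ne0$ a fixed vector. The distributions of $W+tRa$, $0\le t\le1$, determine that of $(W,R)$ among all such pairs.

*Proof.* Take two candidates, and fix $\omega$ with $\omega\cdot a\ne0$. Let $g(\zeta)$ be the difference between their values of $\mathbb E[e^{i\omega\cdot W+i\zeta R}]$. Since $R\ge0$, $g$ is continuous on the closed upper half-plane and holomorphic in its interior. It vanishes on the real interval between $0$ and $\omega\cdot a$. By Schwarz reflection and the identity theorem, $g=0$. Such $\omega$ are dense, so the two characteristic functions agree. ∎

**Proof of Theorem 4.2.** By Theorem 4.1, after rescaling $S$, any two candidate models have the form (3) with the same $e$. It remains to identify the distribution of $(V,S)$.

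**(1) Continuity of $e$.** Let $x_n\to x$. For each coordinate $j$ and threshold $t$, monotonicity gives
$$\mathbb P\big(\mathbb I(Y^j_{x_n}\ge t)\ne\mathbb I(Y^j_x\ge t)\big)=\big|\mu_{x_n}\{y^j\ge t\}-\mu_x\{y^j\ge t\}\big|\to0 .$$
Thus $Y_{x_n}\to Y_x$ in probability, and any subsequence has a further subsequence that converges almost surely.

Along it, choose two sample points where convergence and (3) hold, with $S>0$ and different values of $Y_x$. Mark the second by a star and write $\Lambda_n=1+Sb(x_n)$. Then
$$\frac{\Lambda_n}S\hat Y_{x_n}-\frac{\Lambda_n^*}{S^*}\hat Y^*_{x_n}=\frac{\hat V}S-\frac{\hat V^*}{S^*},$$
and the same identity holds at $x$. Since $\hat Y_x$ and $\hat Y_x^*$ are independent, $\Lambda_n\to1+Sb(x)$. Hence $e(x_n)=(\Lambda_n\hat Y_{x_n}-\hat V)/S\to e(x)$ along this subsequence, and so along the whole sequence.

**(2) Reduction to a segment.** Fix $x_1$ with $e(x_1)=(a_1,b_1)\ne0$. For $0\le t\le1$, put
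$$Y^{(t)}=\frac{V+tSa_1}{1+tSb_1}.$$
The denominator is positive because it is positive at $t=0$ and $t=1$. For each $\ell$, connectedness and step (1) give an $x$ with $\ell\cdot e(x)=t\,\ell\cdot e(x_1)$. By (10),
$$\mathbb P(\ell\cdot\hat Y^{(t)}\ge0)=\mu_x\{\ell\cdot\hat y\ge0\}.$$
By the Cramér–Wold theorem, the distribution of each $Y^{(t)}$ is identified.

**(3) Inversion.** If $b_1=0$, apply Lemma A.5. Otherwise put $y_0=a_1/b_1$, so that $Y^{(t)}-y_0=(V-y_0)/(1+tSb_1)$. The map $\iota(y)=(y-y_0,1)/|y-y_0|$ is injective on $\mathbb R^d\setminus\{y_0\}$, and almost surely
$$\iota(Y^{(t)})=\iota(V)+t\,\frac S{|V-y_0|}\,(0,b_1).$$
Lemma A.5 identifies the distribution of $(\iota(V),S/|V-y_0|)$, and hence that of $(V,S)$. ∎

**Proof of Corollary 4.1.** Normalize $a(x_*)=0$, and choose linearly independent values $a_1,a_2$ of $a$. The additive model is monotone and has the form (3) with $e=(a,0)$. By Lemma A.4, the marginals have no common center. By Theorem 4.1, every monotone model with these marginals can be written as $Y_x=V+Sa(x)$.

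Since $Sa_1$ is a difference of square-integrable vectors, $S$ has a finite variance $\sigma^2$. Comparing means gives $\mathbb E[S]=1$. Put $u_j=\operatorname{Cov}(V,S)+\sigma^2a_j/2$. Comparing covariance matrices gives $a_ju_j^\top+u_ja_j^\top=0$, so $u_j=0$ for $j=1,2$. Hence $\sigma^2(a_1-a_2)=0$, and $S=1$ almost surely. ∎

### A.3 Proofs in Section 5

**Proof of Theorem 5.1.** Let $X_n\to X$ be finitely valued functions of $X$ with values in $\Omega_X$. For bounded continuous $g$ and $\psi$, exogeneity gives
$$\mathbb E[g(X)\psi(Y_{X_n})]=\mathbb E\Big[g(X)\int\psi\,d\mu_{X_n}\Big].$$
Trajectories are continuous, so we may let $n\to\infty$. Thus $\mu_x$ is a weakly continuous version of the distribution of $Y$ given $X=x$. By full support, it is the only such version. The observed distribution therefore determines the marginals, and Theorem 3.2 or 4.2 determines the model.

Now let $\mathbb P(X\in A)>0$. By exogeneity, the conditional model given $X\in A$ has the same marginals. Conditioning preserves null events, so this model also satisfies the monotonicity and smoothness assumptions. By identification, it equals the unconditional model. Hence the trajectory is independent of $X$.

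Consequently, for almost every $x'$, conditioning the trajectory on $X=x'$ and $Y=y'$ is the same as conditioning it on $Y_{x'}=y'$. Substituting Theorem 3.1 or representation (3) gives (4). ∎
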